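# A Lower Bound on Communication Variables in Semialgebraic Distributed Forms without Spurious Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A separable problem with $m$ coupling constraints can be put in distributed form with $m$ communication variables per agent, but this form keeps all local minimizers of the problem. We study the cost of removing the non-global ones. We consider $N$ agents with polynomial costs of even degree $d\ge4$, each having $D=\binom{m+d}{d}-1$ coefficients. We allow any twice continuously differentiable semialgebraic reformulation whose global minimizers generically exist, satisfy the linear independence constraint qualification and yield solutions. The number of private variables is arbitrary. We prove that: (i) if all second-order stationary points are global minimizers for generic costs, then every group $S$ of agents shares at least $\min\{|S|,N-|S|\}\,D/21$ variables with the others; (ii) on a tree, this is tight for all edges up to an absolute constant; and (iii) below this bound, every reformulation whose global minimizers are generically nondegenerate has a spurious strict local minimizer for an open set of costs. A form with $2m+3$ variables per edge shows that nondegeneracy cannot be omitted from (iii).

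**Keywords:** distributed optimization; non-convex optimization; lower bounds; spurious local minima; semialgebraic geometry

**MSC:** 90C26; 68W15; 14P10

## 1. Introduction

Power systems, transport networks and learning systems often consist of agents who have private costs and share a few resources. A convenient way to coordinate them is to rewrite the problem so that every term involves only one agent's data and a few variables common to neighbors. A standard local method can then be run over the network.

Khamisov et al. [1] do this for non-convex problems. They split the coupling constraints with the graph Laplacian, using $m$ *communication variables* per agent, and apply gradient descent and Newton's method to the result. Their auxiliary problem has the same objective as the original one, so every local minimizer of the original survives.

It is natural to ask for a better transformation. Extra variables can turn non-global minimizers into saddle points, which local methods escape, and private variables cost no communication. We determine, up to a constant factor on trees, how many communication variables this improvement takes. The answer has the same order as the number of coefficients held by the smaller side of a cut.

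### 1.1. Related Work

Smooth reformulations without spurious second-order stationary points are known for semidefinite programs [2], with a matching lower bound for the Burer–Monteiro factorization [3]. Levin, Kileel and Boumal [4] characterize how a given parametrization acts on stationary points. Consensus reformulations preserve second-order stationary points [5]. Lower bounds on the size of convex lifts can be found in [6,7]. These results do not bound the number of shared variables when private variables are free.

A second line of work counts the communication used by algorithms. It includes convex problems with coupled constraints [8] and algebraic protocols [9,10]. We bound the size of the formulation, however long an algorithm then runs on it.

The closest results concern the message spaces of allocation mechanisms. Hurwicz [11] and Mount and Reiter [12] bound their dimension by *crossing* the data of two instances that have the same equilibrium message. Calsamiglia [13] showed that no finite dimension suffices under increasing returns; see also [14]. This approach suits forms in which every first-order stationary point is optimal, since $k$ shared values and $k$ prices then certify optimality. A second-order certificate also contains a $k\times k$ Hessian. Counting its entries therefore gives only the square root of the bound proved here.

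We combine crossing with the principle that an $\ell$-dimensional corner cannot be described by fewer than $\ell$ polynomial inequalities, which goes back to Rabin [15]; see also [16,17]. Our hard instance uses the grid polynomials employed by di Dio and Kummer [18] for the moment problem.

### 1.2. Contribution

We work with the semialgebraic $C^2$ forms defined in Section 2. Let $S$ be a group of agents, let $r=\min\{|S|,N-|S|\}$, and let $\nu$ be the number defined in (4). It satisfies $\nu\ge D/7$, and $\nu/D\to1$ as $m\to\infty$. For forms that are exact in the sense of Definition 1, we prove the following.

1. A form that shares fewer than $r\nu/3$ variables across the cut has a spurious second-order stationary point for an open set of costs.
2. If its global minimizers are generically nondegenerate, as in the standard theory of Newton's method, this point can be taken to be a strict local minimizer.
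3. On a tree, $r(D+m)+1$ variables on each edge suffice to remove all spurious stationary points. On any connected graph, we determine the least total number of edge variables within a factor $O(\log N)$.
4. Without nondegeneracy, $2m+3$ variables per edge remove all spurious local minimizers for generic costs near the instance used in the lower bound.

### 1.3. Paper Organization

Section 2 defines distributed forms, and Section 3 constructs the hard instance. Section 4 contains three auxiliary lemmas, which are used in Section 5 to prove the lower bound. Section 6 gives the upper bound. Section 7 treats forms with degenerate minimizers, and Section 8 concludes.

### 1.4. Notations

The vector of ones is $\mathbf 1$, and vector inequalities are componentwise. For a multi-index $\kappa$, we write $|\kappa|=\sum_l\kappa_l$ and $\binom{x}{\kappa}=\prod_l\binom{x_l}{\kappa_l}$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. LICQ means that the constraint gradients are linearly independent.

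We use the following standard facts on semialgebraic sets [19,20].

* **(F1)** Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic. This includes derivatives. A semialgebraic family of nonempty sets has a semialgebraic selection.
* **(F2)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and a semialgebraic map on $\mathbb R^n$ is $C^2$ outside such a zero set. A semialgebraic set has finitely many connected components. Any two points of a component are joined in it by a continuous path that is $C^1$ except at finitely many points.
* **(F3)** Let a semialgebraic subset of $\mathbb R^n\times\mathbb R$ have finite fibers over $\mathbb R^n$. Then there is a nonzero polynomial $\Delta$ such that, over each component of $\{\Delta\ne0\}$, the set is a finite disjoint union of graphs of continuous functions.
* **(F4)** If $\rho$ is a polynomial and $g$ is semialgebraic and continuous on $\{\rho\neq0\}$, then $\rho^pg$, extended by zero, is continuous for all large $p$.

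We also use the Puiseux theorem with parameters [21] in the following form.

* **(F5)** Let $Z$ be semialgebraic on $\mathcal V\times(0,t_0)$, where $\mathcal V$ is an open ball. There are an open ball $\mathcal V'\subset\mathcal V$, a number $t_1>0$ and positive integers $c,\rho$ such that $t^cZ(\alpha,t^\rho)$ extends analytically to $\mathcal V'\times(-t_1,t_1)$.

To see (F5), note that outside the zero set of some polynomial, each component of $Z$ is a continuous simple root of an algebraic equation with nonvanishing leading coefficient. Near $(\alpha,0)$ with $\alpha$ generic, that polynomial is a power of $t$ times a unit. The complex roots thus ramify and have poles only along $t=0$.

## 2. Problem Statement

Fix $N\ge2$, $m\ge1$ and $d=2q\ge4$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ with degree at most $d$ and zero constant term. Its dimension is $D=\binom{m+d}{d}-1$. For $f=(f^1,\dots,f^N)\in\mathcal P^N$, consider

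$$\min_x\Big\{F_f(x)=\sum_{i=1}^Nf^i(x^i)\Big\}\quad\text{subject to}\quad\sum_{i=1}^Nx^i=0.\tag{1}$$

Let $\mathcal U\subset\mathcal P^N$ be the open set on which the degree-$d$ part of every $f^i$ is positive definite. For $f\in\mathcal U$, problem (1) has a *solution*, meaning a global minimizer. It is a special case of the problem in [1], so a lower bound for (1) applies to transformations of that larger class.

A *distributed form* is an auxiliary problem

$$\min_{\xi,y}\ \sum_{i=1}^N\varphi^i(f^i;\xi^i,y^{[i]})\quad\text{subject to}\quad\psi^i(f^i;\xi^i,y^{[i]})=0,\quad i=1,\dots,N,\tag{2}$$

together with an *output* $x^i=\pi^i(f^i;\xi^i,y^{[i]})$. The vector $\xi^i$ is private to agent $i$. The vector $y^{[i]}$ is a fixed subvector of the communication variables $y$. All dimensions are arbitrary but independent of $f$.

We assume that $\varphi^i,\psi^i,\pi^i$ are semialgebraic in all their arguments, and that $\varphi^i,\psi^i$ are $C^2$ in $(\xi^i,y^{[i]})$ for each $f^i$. No continuity in $f^i$ is required. An agent may, for example, minimize its own cost globally and branch on the result. Some restriction on the dependence on $f^i$ is needed, since otherwise one real number could encode a whole polynomial. Local inequalities can be included through squared private slack variables.

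Let $k(S)$ be the number of components of $y$ used both by an agent in $S$ and by an agent outside $S$. An *edge form* on a graph is a form in which each component of $y$ is used by exactly two adjacent agents.

Let $\mathcal L=\sum_i(\varphi^i+\lambda^{i\top}\psi^i)$ be the Lagrange function of (2). A feasible point is *stationary* if $\nabla_{\xi,y}\mathcal L=0$ for some $\lambda$. It is *second-order stationary* if, for some such $\lambda$, the Hessian $\nabla^2_{\xi,y}\mathcal L$ is positive semidefinite on the kernel of the constraint Jacobian. If the Hessian is positive definite there, the point is a *nondegenerate minimizer*. Such a point is a strict local minimizer.

**Definition 1.** *Let $U\subset\mathcal U$ be open and semialgebraic. A form is* exact *on $U$ if, for generic $f\in U$, problem (2) has a global minimizer, and every global minimizer satisfies LICQ and outputs a solution of (1). An exact form is*

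1. benign *if, for generic $f\in U$, every second-order stationary point is a global minimizer;*
2. nondegenerate *if, for generic $f\in U$, every global minimizer is nondegenerate.*

A point that is not a global minimizer is called *spurious*. The optimal values of (1) and (2) need not agree.

**Example 1.** On a connected graph, the form of [1] has $\xi^i=x^i$, $\varphi^i=f^i(x^i)$ and

$$\psi^i=x^i+\sum_{j\text{ adjacent to }i}(y^i-y^j).\tag{3}$$

It is exact on $\mathcal U$. After the normalization $y^1=0$ it is nondegenerate, by Sard's theorem applied to the linear terms of $f$. If one edge separates $S$ from the other agents, then $k(S)\le2m$.

## 3. Optimization Problem with Many Solutions

Define

$$\mathcal K=\{\kappa\in\{0,\dots,q-1\}^m:\ 1\le|\kappa|\le d\},\qquad\nu=|\mathcal K|.\tag{4}$$

**Lemma 1.** *We have $D/7\le\nu\le D$. Moreover, $\nu/D\to1$ as $m\to\infty$, uniformly in $d$.*

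**Proof.** Clearly $\nu\le D$. For $m=1$, we have $\nu=q-1\ge D/4$. For $m\ge2$, inclusion–exclusion gives

$$\nu=\binom{m+d}{m}-m\binom{m+q}{m}+\binom m2-1\ \ge\ (D+1)\Big(1-m\prod_{j=1}^m\frac{q+j}{2q+j}\Big).$$

The last subtracted term decreases in $q$. At $q=2$ it equals $12m/((m+3)(m+4))$. This tends to zero, and it is at most $6/7$ because $(m-3)(m-4)\ge0$. $\square$

Fix a nonempty proper subset $S$ of the agents, and put $r=\min\{|S|,N-|S|\}$ and $n=r\nu$. Choose distinct agents $i_1,\dots,i_r\in S$ and $i'_1,\dots,i'_r\notin S$. Give them the weights $w_{i_s}=q^{s-1}$ and $w_{i'_s}=-q^{s-1}$, and the costs

$$f_0^i(x)=\sum_{l=1}^m\prod_{j=0}^{q-1}\Big(\frac{x_l}{w_i}-j\Big)^2.\tag{5}$$

Give every other agent the cost $f_0^i(x)=\sum_l(x_l^2+x_l^d)$. Then $f_0\in\mathcal U$ and $F_{f_0}\ge0$.

Base-$q$ expansions are unique, so the feasible zeros of $F_{f_0}$ are exactly the points $x_\sigma$ with

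$$x_\sigma^{i_s}=q^{s-1}\sigma^s,\qquad x_\sigma^{i'_s}=-q^{s-1}\sigma^s,\qquad\sigma^1,\dots,\sigma^r\in\{0,\dots,q-1\}^m,$$

and all other blocks zero. The Hessian of $F_{f_0}$ is positive definite at each $x_\sigma$.

List the $n$ pairs $(s_j,\kappa_j)\in\{1,\dots,r\}\times\mathcal K$ so that $|\kappa_j|$ is nonincreasing. Let $a_j\in\mathcal P^N$ have a single nonzero entry, the polynomial $\binom{x/w_i}{\kappa_j}$ at agent $i=i_{s_j}$. Define $b_j$ in the same way with $i=i'_{s_j}$. These $2n$ tuples are linearly independent, and

$$F_{a_j}(x_\sigma)=F_{b_j}(x_\sigma)=h_j(\sigma):=\binom{\sigma^{s_j}}{\kappa_j}\ge0.$$

Thus, adding $a_j-b_j$ changes the data on both sides of the cut but leaves every value $F_f(x_\sigma)$ unchanged.

Given $g\in\mathcal P^N$ and positive integers

$$\beta<\gamma_1<\dots<\gamma_n<2\beta,\tag{6}$$

define, for $\alpha,e\in\mathbb R^n$ and $t>0$,

$$f(\alpha,e,t)=f_0+t^{2\beta}\sum_{j=1}^n\big(\alpha_j(a_j-b_j)+t^{\gamma_j}e_ja_j\big)+t^{4\beta}g.\tag{7}$$

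**Lemma 2.** *Fix $\alpha$, let $e(t)\to e$ as $t\downarrow0$, and let $x(t)$ be any solution of (1) for the data $f(\alpha,e(t),t)$.*

1. *If $e>0$, then $x(t)\to0$.*
2. *If $e$ has a negative entry, then the distance from $x(t)$ to $\{x_\sigma:\sigma\ne0\}$ tends to zero.*

**Proof.** First consider any data $f_0+\delta$ with $\delta$ small. Let $x$ be a solution, let $x_\sigma$ be the nearest feasible zero of $F_{f_0}$, and put $\rho=\|x-x_\sigma\|$. These zeros are nondegenerate and the leading form of $F_{f_0}$ is positive definite. Hence there are constants $c,C>0$ with

$$c(\rho^2+\rho^d)\le F_{f_0}(x)\le F_\delta(x_\sigma)-F_\delta(x)\le C\|\delta\|(\rho+\rho^d).$$

Also $F_\delta(x)\le F_{f_0+\delta}(x)\le F_\delta(x_{\sigma'})$ for every $\sigma'$. It follows that

$$\rho=O(\|\delta\|),\qquad F_\delta(x_\sigma)\le\min_{\sigma'}F_\delta(x_{\sigma'})+O(\|\delta\|^2).\tag{8}$$

For the data (7), we have $\|\delta\|^2=O(t^{4\beta})$, $F_\delta(x_0)=0$ and

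$$F_\delta(x_{\sigma'})=\sum_jt^{2\beta+\gamma_j}e_j(t)h_j(\sigma')+O(t^{4\beta}).$$

1. Every $\sigma'\neq0$ has some $h_j(\sigma')\ge1$, since $\mathcal K$ contains the unit vectors. So $F_\delta(x_{\sigma'})$ is at least a positive multiple of $t^{2\beta+\gamma_n}$. By (6) and (8), $\sigma=0$ for small $t$.

2. Let $e_j<0$. Take $\sigma'$ with block $s_j$ equal to $\kappa_j$ and all other blocks zero. By the ordering of the pairs, $h_i(\sigma')=0$ for $i<j$, while $h_j(\sigma')=1$. So $F_\delta(x_{\sigma'})=t^{2\beta+\gamma_j}(e_j+o(1))$. By (6) and (8), $\sigma\ne0$ for small $t$. $\square$

## 4. Level Sets and Sign Conditions

The first lemma finds a piece of a level set that becomes flat under the rescaling $\Lambda(t)=\operatorname{diag}(t^{\gamma_1},\dots,t^{\gamma_n})$.

**Lemma 3.** *Assume (6). Let $\mathcal V\subset\mathbb R^n$ be an open ball, let $1\le\ell\le n$, and let $z:\mathcal V\times(-t_1,t_1)\to\mathbb R^{n-\ell}$ be analytic. Then there are*

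* *a point $\alpha_0\in\mathcal V$ and a map $\Theta(\vartheta,t)\in\mathcal V$, analytic near the origin of $\mathbb R^\ell\times\mathbb R$;*
* *an analytic $\ell\times\ell$ matrix $C(t)$ with $C(0)=0$, invertible for small $t\neq0$;*
* *an $n\times\ell$ matrix $R$ of rank $\ell$,*

*such that $\Theta(0,t)=\alpha_0$, $z(\Theta(\vartheta,t),t)=z(\alpha_0,t)$ and, uniformly for bounded $\theta$,*

$$\Lambda(t)^{-1}\big(\Theta(C(t)\theta,t)-\alpha_0\big)\to R\theta\quad\text{as }t\downarrow0.\tag{9}$$

**Proof.** Work over the field of quotients of analytic functions on $\mathcal V\times(-t_1,t_1)$. There, the kernel of $\partial z/\partial\alpha$ contains $\ell$ independent vectors. Clear denominators and arrange them in an $n\times\ell$ matrix $\tilde X$.

Choose a set $I$ of $\ell$ rows whose minor vanishes to the lowest order along $t=0$, and put $X=\tilde X\tilde X_I^{-1}$. By Cramer's rule, the entries of $X$ are, up to sign, maximal minors divided by $\det\tilde X_I$. Write $\det\tilde X_I=t^c\chi$ with $\chi(\cdot,0)\not\equiv0$, and choose $\alpha_0$ with $\chi(\alpha_0,0)\ne0$. Then $X$ is analytic near $(\alpha_0,0)$, and $X_I$ is the identity.

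Starting from $\alpha_0$, follow the flows of the columns of $X(\cdot,t)$ in turn, for times $\vartheta_1,\dots,\vartheta_\ell$. This defines an analytic map $\Theta$ that preserves $z$ and satisfies

$$\Theta(\vartheta,t)=\alpha_0+X(\alpha_0,t)\vartheta+O(\|\vartheta\|^2).$$

Now normalize $Y(t)=\Lambda(t)^{-1}X(\alpha_0,t)$ in the same way. Choose rows $I'$ whose minor has the lowest order in $t$, and put $C=Y_{I'}^{-1}$. The matrix $R(t)=Y(t)C(t)$ is analytic and contains an identity block, so $R=R(0)$ has rank $\ell$.

The rows $I$ of the identity $X(\alpha_0,t)C(t)=\Lambda(t)R(t)$ show that $C$ is analytic and $C(t)=O(t^{\gamma_1})$. The left side of (9) therefore equals $R(t)\theta+O(t^{2\gamma_1-\gamma_n})$. Finally, $2\gamma_1>\gamma_n$ by (6). $\square$

Next, we reduce the second-order condition to $k$ sign tests, regardless of the number of private variables.

**Lemma 4.** *Let $J$ and $Q=Q^\top$ be analytic matrices on a connected open set $\mathcal O$, and let $E$ be a constant matrix with $k$ rows. Suppose that $Q$ is positive semidefinite on $\ker J$ throughout a nonempty open set $\mathcal O'\subset\mathcal O$. Then there are analytic functions $P_0,\dots,P_k\not\equiv0$ with the following properties at every point where none of them vanishes.*

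1. *If $Q$ is positive semidefinite on $\ker J$, then $P_1,\dots,P_k>0$.*
2. *If $P_1,\dots,P_k>0$ and $Q$ is positive semidefinite on $\ker J\cap\ker E$, then $Q$ is positive semidefinite on $\ker J$.*

*If $Q$ is positive definite on $\ker J$ throughout $\mathcal O'$, then statement 2 yields positive definiteness.*

**Proof.** Over the field of quotients of analytic functions on $\mathcal O$, choose a basis of $\ker J\cap\ker E$. Extend it by at most $k$ vectors to a basis of $\ker J$. Outside the zero set of a nonzero analytic function, any such basis evaluates to a basis of the pointwise kernel of $J$.

Suppose that a vector $v\in\ker J$ over this field satisfies $v^\top Qv\equiv0$. By the Cauchy–Schwarz inequality, $v^\top Qv'$ vanishes on $\mathcal O'$, and hence identically, for every $v'\in\ker J$. In the definite case, $v$ itself must be zero.

The Gram–Schmidt process can therefore be carried out, with projections on such vectors omitted. After clearing denominators, we obtain an analytic $Q$-orthogonal basis $(v_i)$ of $\ker J$. All but at most $k$ of its vectors lie in $\ker E$.

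Let $P_1,\dots,P_k$ be the functions $v_i^\top Qv_i\not\equiv0$ of these exceptional vectors, padded with the constant $1$. Let $P_0$ be the product of the other functions $v_i^\top Qv_i\not\equiv0$ and of a function outside whose zeros $(v_i)$ is a pointwise basis. The form $Q$ is diagonal in this basis, which gives both statements. In the definite case, no diagonal entry is identically zero, which gives the last claim. $\square$

The third lemma is a version of the classical bound in [15–17]. We include the short proof of the form that we need.

**Lemma 5.** *Let $R$ be an $n\times\ell$ matrix of rank $\ell$, and let $\Pi=\{\theta:\mathbf 1+R\theta>0\}$. Let $p_1,\dots,p_k$ be nonzero polynomials that are nonnegative on $\Pi$, where $k<\ell$. Then there is a nonempty open set on which all $p_i$ are positive and $\mathbf 1+R\theta$ has a negative entry.*

**Proof.** The polyhedron $\overline\Pi$ has dimension $\ell$ and contains no line. So it has faces $\Pi_0\subset\dots\subset\Pi_\ell=\overline\Pi$ with $\dim\Pi_j=j$. Choose $\theta_j$ in the relative interior of $\Pi_j$, and introduce affine coordinates by $\theta=\theta_0+\sum_js_j(\theta_j-\theta_0)$.

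Let $M\ge2$ be an integer larger than all $\deg p_i$. For $\varepsilon\in\{\pm1\}^\ell$, consider the curve $s_j=\varepsilon_j\tau^{M^{j-1}}$ with small $\tau>0$. Distinct monomials of $p_i$ have distinct orders in $\tau$. Hence $p_i$ has the sign of $c_i\varepsilon^{\mu_i}$ on the curve, where $c_is^{\mu_i}$ is its monomial of lowest order. The curve with $\varepsilon=\mathbf 1$ lies in $\Pi$, so $c_i>0$.

The conditions $\varepsilon^{\mu_i}=1$ are $k<\ell$ homogeneous linear equations over the two-element field. They have a solution $\varepsilon\neq\mathbf 1$, and all $p_i$ are positive on its curve.

Let $\varepsilon_j=-1$. Some entry of $\mathbf 1+R\theta$ vanishes on $\Pi_{j-1}$ and is positive at $\theta_j$. On the curve, this entry has the sign of $s_j$, so it is negative. All these strict inequalities persist in a neighborhood. $\square$

## 5. Lower Bound on the Number of Communication Variables

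**Theorem 1.** *Let $S$, $r$ and $f_0$ be as in Section 3, and let $U\subset\mathcal U$ be an open semialgebraic neighborhood of $f_0$. Suppose that a distributed form is exact on $U$ and*

$$k(S)<\frac{r\nu}{3}.$$

*Then, for all $f$ in a nonempty open subset of $U$, problem (2) has a second-order stationary point whose output is at distance greater than $1/2$ from every solution of (1). If the form is nondegenerate on $U$, this point can be chosen to be a nondegenerate local minimizer.*

The proof uses up $2k$ of the $n$ parameters $\alpha$ to keep the shared variables and their prices fixed. The remaining $n-2k$ parameters describe a corner, which the $k$ sign tests of Lemma 4 cannot cut out.

**Proof.** Put $k=k(S)$ and $\ell=n-2k$, so that $\ell>k$. Merge the agents in $S$ into a side $A$ and the others into a side $B$. Treat every variable used on one side only as private. Then $y\in\mathbb R^k$ and

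$$\mathcal L=\mathcal L_A(\xi_A,y,\lambda_A)+\mathcal L_B(\xi_B,y,\lambda_B),$$

where each term depends only on the data of its own side.

Let $\mathcal B$ be the set of $f\in U$ for which a point with the asserted properties exists. It is semialgebraic by (F1). Suppose, for a contradiction, that its interior is empty.

*Step 1: exceptional data.* For fixed $f$, the stationary points with their multipliers form the critical set of $\mathcal L$. By (F2), $\mathcal L$ is constant on each of the finitely many components of this set. It equals the objective there. Thus, the objective takes finitely many values at stationary points.

By (F2) and (F3), there is a nonzero polynomial $\Delta$ such that $U_\Delta=U\cap\{\Delta\ne0\}$ has the following properties:

* it does not meet $\mathcal B$;
* the assumed generic properties from Definition 1 hold on it;
* over each of its components, the stationary values form finitely many disjoint continuous graphs.

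Global minimizers are stationary by LICQ, so the lowest graph is the optimal value.

*Step 2: choice of the scales.* Take an integer $M\ge2$ with $M>\deg\Delta$. Set $\beta=M^n$ and $\gamma_j=\beta+M^{j-1}$, which satisfy (6).

The expression $\Delta(f(\alpha,e,t))$ is a nonzero polynomial in $(\alpha,e,g,t)$. In a term containing $e^\mu$, the exponent of $t$ is congruent to $\sum_j\mu_jM^{j-1}$ modulo $\beta$. These residues are distinct for distinct $\mu$. Hence the lowest power of $t$ involves a single $\mu$:

$$\Delta(f(\alpha,e,t))=t^{c_0}\big(\Delta_0(\alpha,g)\,e^\mu+O(t)\big),\qquad\Delta_0\not\equiv0.$$

Fix $g$ and an open ball $\mathcal V$ on whose closure $\Delta_0(\cdot,g)\ne0$. For every compact $\mathcal E\subset(\mathbb R\setminus\{0\})^n$ and all sufficiently small $t>0$,

$$f(\alpha,e,t)\in U_\Delta\qquad\text{for all }\alpha\in\mathcal V,\ e\in\mathcal E.\tag{10}$$

*Step 3: a family of minimizers.* For $\alpha\in\mathcal V$ and small $t>0$, select semialgebraically a global minimizer of (2) for the data $f(\alpha,\mathbf 1,t)$. Let $Z(\alpha,t)$ list this minimizer and its multipliers. Let it also list, for each side, the objective value, the constraint Jacobian, and the gradient and Hessian of that side's Lagrange function.

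Apply (F5) to $Z$. Replacing $t$ by $t^\rho$ multiplies $\beta$ and all $\gamma_j$ by $\rho$, which preserves (6) and (10). After shrinking $\mathcal V$, we may therefore assume that $t^cZ$ is analytic on $\mathcal V\times(-t_1,t_1)$.

Apply Lemma 3 to

$$z=t^c\,(y,\ \nabla_y\mathcal L_A)\in\mathbb R^{2k},$$

and let $\alpha_0,\Theta,C,R$ be the resulting objects.

*Step 4: crossing.* Let $(\vartheta,t)$ be near the origin, with $t>0$. Give side $A$ the data, variables and multipliers selected at $(\Theta(\vartheta,t),t)$. Give side $B$ those selected at $(\alpha_0,t)$. Both selections have the same $y$, so this defines a feasible point $\zeta(\vartheta,t)$. By (7), its data are

$$\hat f(\vartheta,t)=f\big(\alpha_0,\ \mathbf 1+\Lambda(t)^{-1}(\Theta(\vartheta,t)-\alpha_0),\ t\big).\tag{11}$$

Each side keeps its stationarity in the private variables. Both selections have the same $\nabla_y\mathcal L_A$, so $\nabla_y\mathcal L_A+\nabla_y\mathcal L_B=0$ as well. Hence $\zeta(\vartheta,t)$ is stationary.

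Let $J$ and $Q$ be $t^c$ times the constraint Jacobian and the Hessian of $\mathcal L$ at this point. They are assembled from the entries of $t^cZ$. So they extend analytically to a connected neighborhood $\mathcal O$ of the origin. For the same reason, the objective value at $\zeta(\vartheta,t)$ is continuous in $\vartheta$.

Let $E$ extract the $y$-component of a direction, and let $(v_A,0,v_B)\in\ker J\cap\ker E$. Then $(v_A,0,0)$ is a tangent direction at the minimizer selected at $(\Theta(\vartheta,t),t)$. Likewise, $(0,0,v_B)$ is a tangent direction at the minimizer selected at $(\alpha_0,t)$. Both minimizers satisfy the second-order necessary condition, and $Q$ has no block coupling $\xi_A$ with $\xi_B$. Therefore,

$$Q\text{ is positive semidefinite on }\ker J\cap\ker E\text{ whenever }t>0.\tag{12}$$

*Step 5: inside the polyhedron.* Let $\Pi=\{\theta:\mathbf 1+R\theta>0\}$. Let $\Pi'\subset\Pi$ be any compact convex neighborhood of $0$, and fix a sufficiently small $t>0$.

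By (9)–(11), the data $\hat f(C(t)\theta,t)$ with $\theta\in\Pi'$ form a connected subset of $U_\Delta$. The objective value at $\zeta(C(t)\theta,t)$ is a stationary value that depends continuously on $\theta$. It is optimal at $\theta=0$. By Step 1, it stays on the lowest graph.

All these points are thus global minimizers. By LICQ their multipliers are unique, so $Q$ is positive semidefinite on $\ker J$ at them. For a nondegenerate form, it is positive definite there.

The pairs $(C(t)\theta,t)$ with $\theta\in\operatorname{int}\Pi'$ and small $t>0$ form an open set. So Lemma 4 applies and gives $P_0,\dots,P_k$. Since $C(0)=0$, the Taylor coefficients of $P_i(C(t)\theta,t)$ in $t$ are polynomials in $\theta$. They are not all zero, because $C(t)$ is invertible for small $t\ne0$. Write

$$P_i(C(t)\theta,t)=t^{\,d_i}\big(p_i(\theta)+O(t)\big),\qquad p_i\not\equiv0.\tag{13}$$

Every point of $\Pi$ lies in some $\Pi'$. By statement 1 of Lemma 4, $p_1,\dots,p_k$ are positive at every point of $\Pi$ where $p_0p_1\cdots p_k\neq0$. By density, they are nonnegative on $\Pi$.

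*Step 6: outside the polyhedron.* By Lemma 5, there is $\theta$ such that $p_1(\theta),\dots,p_k(\theta)>0$ and $e=\mathbf 1+R\theta$ has a negative entry. Such points fill an open set, so we may also require that $p_0(\theta)\ne0$ and that $e$ has no zero entry.

Let $t>0$ be small. By (12), (13) and Lemma 4, the point $\zeta(C(t)\theta,t)$ is second-order stationary. For a nondegenerate form, it is a nondegenerate minimizer.

At this point, side $B$ has the same data and variables as at the minimizer selected for $f(\alpha_0,\mathbf 1,t)$. By exactness and statement 1 of Lemma 2, its output tends to zero.

By (9), (11) and statement 2 of Lemma 2, all solutions for the crossed data approach $\{x_\sigma:\sigma\ne0\}$. The $B$-part of each such $x_\sigma$ has norm at least $1$. Hence $\hat f(C(t)\theta,t)\in\mathcal B$ for small $t$. By (10), these data also lie in $U_\Delta$, which contradicts Step 1. $\square$

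For generic data, exactness shows that the point in Theorem 1 is not a global minimizer. Taking $U=\mathcal U$, which contains the instance $f_0$ of every cut, gives the following result.

**Corollary 1.** *Every distributed form that is exact and benign on $\mathcal U$ satisfies*

$$k(S)\ge\frac\nu3\min\{|S|,N-|S|\}\ge\frac D{21}\min\{|S|,N-|S|\}\qquad\text{for all }S.$$

*The same holds for every exact nondegenerate form on $\mathcal U$ whose local minimizers are all global for generic data.*

In particular, even for $N=2$ and $m=1$, no fixed number of communication variables serves all degrees $d$.

## 6. Distributed Form without Spurious Stationary Points

The order of the lower bound is attained by collecting the data at one agent. This construction measures only the size of the form, since it leaves a global optimization problem to that agent.

**Theorem 2.** *Fix a rooted spanning tree of the network. There is an unconstrained edge form that is exact and nondegenerate on $\mathcal U$ and has exactly one stationary point for every $f\in\mathcal U$. The edge above a subtree with $s$ agents carries $s(D+m)+1$ variables, and edges outside the tree carry none.*

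**Proof.** Select a solution $x^*(f)$ semialgebraically on $\mathcal U$, and put $x^*=0$ elsewhere in $\mathcal P^N$. By (F2), $x^*$ is $C^2$ outside the zero set of a nonzero polynomial $\rho$. Choose $p$ so that (F4) holds with exponent $p-2$ for $x^*$ and its first two derivatives. By the product rule, $\rho^px^*$, extended by zero, is $C^2$ everywhere.

On the edge above vertex $i$, place vectors $y_\uparrow^i$ and $y_\downarrow^i$. The root keeps its own two vectors as private variables. Consider the following equations:

* $y^i_\uparrow$ is the concatenation of $f^i$ and the vectors $y_\uparrow^j$ of the children of $i$;
* at the root, $y_\downarrow=(\rho^p,\rho^px^*)(y_\uparrow)$;
* for a child $j$ of $i$, the vector $y_\downarrow^j$ consists of the first entry of $y^i_\downarrow$ and the blocks that belong to the subtree of $j$.

Each residual is known to one agent. Let the objective be the sum of their squared norms. The map from variables to residuals is $C^2$ and triangular with unit diagonal, so it is a diffeomorphism. The objective therefore has a single stationary point, which is a nondegenerate global minimizer.

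Agent $i$ outputs its own block of $y_\downarrow^i$ divided by the first entry, or zero if that entry vanishes. At the minimizer, this gives $x^*(f)$ whenever $\rho(f)\ne0$. $\square$

**Corollary 2.** *Consider edge forms that are exact and benign on $\mathcal U$.*

1. *On a tree, an edge whose smaller side has $r$ agents needs at least $r\nu/3$ variables. A single form achieves $r(D+m)+1$ on all edges. The ratio of these bounds is at most $42$ and tends to $3$ as $m\to\infty$.*
2. *On a connected graph, let $W=\min_v\sum_i\operatorname{dist}(i,v)$. The least total number of communication variables lies between $cDW/\log N$ and $2DW$, where $c>0$ is an absolute constant.*

**Proof.** 1. Root the tree at a centroid, so that every proper subtree has at most $N/2$ agents. Apply Corollary 1, Theorem 2 and Lemma 1, noting that $m+1\le D$ and $(m+1)/D\to0$.

2. For the upper bound, use a shortest-path tree rooted at the minimizing vertex. The sizes of its proper subtrees sum to $W$.

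For the lower bound, we average over cuts, as in [22]. By Bourgain's theorem [23,24], there are weights $\omega_S\ge0$ such that the total weight of the cuts separating $i$ and $j$ lies between $\operatorname{dist}(i,j)/(C\log N)$ and $\operatorname{dist}(i,j)$. Each edge is then cut with total weight at most $1$, and so

$$\dim y\ \ge\sum_S\omega_Sk(S)\ \ge\frac{\nu}{3N}\sum_S\omega_S|S|(N-|S|)\ \ge\frac{\nu\sum_{i<j}\operatorname{dist}(i,j)}{3CN\log N}\ \ge\frac{\nu W}{6C\log N}.\qquad\square$$

**Example 2.** On a path, the least total number of variables in a benign edge form is $\Theta(N^2D)$, compared with $Nm$ in (3). Take $N=100$, $m=10$ and $d=4$, so that $D=1000$ and $\nu=385$. The form (3) shares $20$ variables across the middle edge. A benign form needs at least $6417$, and $50{,}501$ suffice.

## 7. Distributed Form with Degenerate Minimizers

We now show that the second part of Theorem 1 needs its hypothesis. The construction uses a known idea: in a homogeneous model, a component of zero weight can test distant points [25]. We add a penalty that keeps two components from merging.

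Let $\tilde F(u,\tau)=\tau^dF_f(u/\tau)$, which is a polynomial. Given $\eta>0$, consider

$$\min_{u,u',\tau,\tau',\omega}\ \tilde F(u,\tau)+\tilde F(u',\tau')+\big|\eta^2\tau^2\tau'^2-\|\tau'u-\tau u'\|^2+\omega^2\big|^q\tag{14a}$$

subject to

$$\sum_iu^i=0,\qquad\sum_iu'^i=0,\qquad\tau^d+\tau'^d=1.\tag{14b}$$

Here $u,u'\in\mathbb R^{Nm}$, and $\tau,\tau',\omega$ are scalars. The output is $u/\tau$ if $\tau\neq0$, and $u'/\tau'$ otherwise. The objective is $C^2$ because $q\ge2$.

To distribute (14), fix a rooted spanning tree. Each tree edge carries copies of $\tau$ and $\tau'$. It also carries the sums of $u^i$, $u'^i$ and $\|\tau'u^i-\tau u'^i\|^2$ over the subtree below it. The root holds $\omega$, the penalty and the constraints (14b).

This takes $2m+3$ variables per edge. They are defined by triangular local equations, so they do not change the local minimizers, and LICQ holds at every feasible point.

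**Theorem 3.** *The form (14) is exact on $\mathcal U$ and has the following properties.*

1. *For generic $f\in\mathcal U$, every local minimizer outputs a local minimizer $x$ of (1), and every feasible point with a smaller cost than $x$ lies within distance $\eta$ of $x$.*
2. *Let $f_0$ be as in Section 3. If $\eta$ is small enough, there is a ball $U\subset\mathcal U$ around $f_0$ such that every local minimizer of (14) is global for generic $f\in U$.*

**Proof.** Write $F=F_f$. Every local minimizer of $\omega\mapsto|a+\omega^2|^q$ is global, has the value $\max\{a,0\}^q$, and can be continued continuously in $a$. So we may eliminate $\omega$. Call the resulting objective $\Psi$.

If $\tau\tau'\ne0$, put $x=u/\tau$, $x'=u'/\tau'$ and $s=\tau^d\in(0,1)$. These are local coordinates, and

$$\Psi=sF(x)+(1-s)F(x')+s(1-s)\max\{\eta^2-\|x-x'\|^2,0\}^q.\tag{15}$$

If $\tau'=0$, then $\Psi=F(x)+\tilde F(u',0)$, and the form $\tilde F(\cdot,0)$ is positive definite. The case $\tau=0$ is symmetric. Thus, $\Psi$ attains the optimal value of (1), is never smaller, and every global minimizer outputs a solution. This proves exactness.

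1. For generic $f$, distinct stationary points of (1) have distinct values. To see this, add $c^\top x$ to $F$, with $c$ in the feasible subspace. By Sard's theorem, all stationary points have nonsingular reduced Hessians for almost all $c$. Two distinct such points $x,x'$ move smoothly with $c$, and the difference of their values has the gradient $x-x'\neq0$. So equal values occur only for a null set of $c$, and (F2) applies.

Suppose that a local minimizer has $\tau\tau'\ne0$. Expression (15) is a concave polynomial of degree at most two in $s$ with an interior local minimum, so it is constant in $s$. Then $F(x)=F(x')$ and $\|x-x'\|\ge\eta$. The penalty has zero gradient there, so both $x$ and $x'$ are stationary for (1). This is excluded for generic $f$.

By symmetry, we may assume that $\tau'=0$. Scaling $u'$ shows that $u'=0$. Varying $u$ shows that $x$ is a local minimizer of (1). For a feasible $x'$ with $\|x'-x\|\ge\eta$, move along the feasible curve $u=\tau x$, $u'=\tau'x'$ with small $\tau'$. On this curve,

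$$\Psi=F(x)+\tau'^d\big(F(x')-F(x)\big).$$

Hence $F(x')\ge F(x)$.

2. Choose $\eta$ so that the Hessian of $F_{f_0}$ is positive definite on the closed balls of radius $2\eta$ around all $x_\sigma$. For $f$ near $f_0$, the same holds for $F$. By (8), every solution $x^*$ lies within $\eta$ of some $x_\sigma$.

If the output $x$ in statement 1 were not a solution, then $\|x-x^*\|<\eta$. Both local minimizers would lie in a ball where $F$ is strictly convex, which is impossible. So $x$ is a solution, and $\Psi=F(x)$ is optimal. $\square$

**Example 3.** Take an edge of a tree with $3(2m+3)<r\nu$, and let $U$ be the ball in Theorem 3 for its cut. Consider three requirements on a form that is exact on $U$:

* at most $2m+3$ variables cross this edge;
* the form is nondegenerate;
* all local minimizers are global for generic data.

The normalized form (3) meets the first two. The form in Theorem 2 meets the last two, and (14) meets the first and the third. By Theorem 1, no form meets all three.

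## 8. Conclusions

The transformation of [1] needs few communication variables because it only has to reproduce the coupling constraints. Among exact semialgebraic $C^2$ forms, removing spurious second-order stationary points requires a constant fraction of the variables needed to transmit all the data on the smaller side of each cut. This holds already for linear constraints and quartic costs, and private variables do not help. The same cost applies to removing spurious local minimizers if the global minimizers are to remain nondegenerate.

We have not determined the exact constant: on trees, our bounds differ by a factor tending to $3$ as $m\to\infty$. On general graphs, a factor $O(\log N)$ remains in the total count. Forms that are only required to give approximate solutions are not covered.
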